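# An Exact No-Free-Lunch Theorem for Antithetic Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Antithetic sampling lowers Monte Carlo variance by correlating the samples, but its benefit depends on the integrand. Ren, Zhao and Ermon (2019) found the best reduction that can be guaranteed for all integrands when two samples are drawn from a uniform distribution. We solve this problem for every distribution $p$ on a finite set and every sample size $m$. The minimax ratio to the i.i.d. variance is

$$\max_{0<p(A)<1}\ \frac{\{m\,p(A)\}\,\big(1-\{m\,p(A)\}\big)}{m\,p(A)\,(1-p(A))},$$

where $\{\cdot\}$ denotes the fractional part. A single exchangeable sampler attains exactly this ratio for every non-constant integrand. The main step is to show that a family of diagonal-minus-rank-one matrices are covariances of random subsets of fixed size.

## 1. Introduction

Many learning algorithms replace an expectation by an average over a small batch of samples. The average is unbiased whenever each sample has the correct marginal distribution, so the dependence among the samples can be chosen freely. Antithetic sampling (Hammersley & Morton, 1956) uses this freedom to reduce variance.

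Often the batch must be drawn before the integrand is known, or must serve many integrands at once. The relevant quantity is then the worst-case ratio of the antithetic variance to the i.i.d. variance. The no-free-lunch theorem of Ren et al. (2019, Theorem 1) treats two samples from the uniform distribution on $n$ points. It shows that the worst-case ratio is at least $1-1/(n-1)$, and that sampling without replacement has this ratio for every integrand.

Sampling without replacement does not solve the general problem. For non-uniform $p$, drawing sequentially without replacement distorts the marginals. Samplers that avoid repeats and keep the marginals may not exist, and when they exist they can be suboptimal (Section 4.2).

In this paper, we determine the minimax ratio for all $p$ and $m$. The number of samples falling in an event is an integer, so it must fluctuate whenever its mean is not an integer. This gives one lower bound for each event. Our result is that there is no other obstruction: one sampler attains the largest of these bounds for all integrands simultaneously. Both halves of the theorem of Ren et al. therefore extend to arbitrary $p$ and $m$.

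## 2. Background

### 2.1. Antithetic Sampling

Let $\mathcal X=\{1,\dots,n\}$ with $n\ge2$, and let $p$ be a probability vector with positive entries. A joint distribution $q(x_{1:m})$ on $\mathcal X^m$ is *antithetic* if each of its $m$ marginals equals $p$. The estimator $\hat\mu_f=\frac1m\sum_{j=1}^m f(x_j)$ is then unbiased for $\mathbb E_p[f]$. For non-constant $f:\mathcal X\to\mathbb R$, its variance relative to i.i.d. sampling is

$$r(q,f)=\frac{\operatorname{Var}_q[\hat\mu_f]}{\operatorname{Var}_p[f]/m}.$$

We write $e_i$ for the coordinate vectors, $\mathbf 1$ for the all-ones vector and $\mathbf 1_A$ for the indicator of $A$. For a vector $w$, we put $w(A)=\sum_{i\in A}w_i$ and

$$C(w)=\operatorname{diag}(w)-ww^T .$$

### 2.2. Known Worst-Case Guarantees

For uniform $p$ and $m\le n$, sampling without replacement has the classical ratio $(n-m)/(n-1)$, and its minimax properties are well studied (Bickel & Lehmann, 1981; Gabler, 1990).

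For $m=2$, an exchangeable antithetic pair is one step of a reversible Markov chain, and the worst-case ratio is one plus its second eigenvalue. Frigessi et al. (1992) showed that the smallest possible second eigenvalue is $-p_{\min}/(1-p_{\min})$. The minimax value for two samples follows from their work.

For general $m$ and non-uniform $p$, the problem appears in survey sampling. Gabler (1984) gave an eigenvalue criterion for the worst-case ratio to be at most one. This upper bound holds for Sampford sampling (Gabler, 1981), conditional Poisson sampling (Qualité, 2008) and pivotal sampling (Chauvet & Ruiz-Gazen, 2017).

The closest recent work is that of Wang & Li (2026). For equal-weight samplers without repeats, they prove the lower bound $(n-m)/(n-1)$, and show that it is not attained when $m>1$ and $p$ is non-uniform. They also study estimators with freely chosen weights. For that different class, $(n-m)/(n-1)$ is the best constant valid for all $p$, a result they also credit to concurrent work. We keep the plain average used in antithetic sampling and find the exact constant for each $p$.

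### 2.3. The Exact No-Free-Lunch Theorem

Let $v(t)=\{t\}(1-\{t\})$, and define

$$\psi_m(u)=\frac{v(mu)}{m\,u(1-u)},\qquad R_m(p)=\max_{\emptyset\ne A\subsetneq\mathcal X}\psi_m(p(A)),\qquad \rho_m(p)=\max_{i\in\mathcal X}\psi_m(p_i).$$

**Theorem 1 (Exact No Free Lunch).** *For every $p$ and every $m\ge1$:*

1. *Every antithetic distribution $q$ satisfies $\max_f r(q,f)\ge R_m(p)$.*
2. *There is an exchangeable antithetic distribution $q^\ast$ with $r(q^\ast,f)=R_m(p)$ for every non-constant $f$.*
3. *We have $\rho_m(p)\le R_m(p)\le\max\{\rho_m(p),1/m\}$.*

*In particular, $\min_q\max_f r(q,f)=R_m(p)$.*

*Proof.* See Appendix A. □

Part 1 is elementary. It uses the fact that an integer-valued variable with mean $t$ has variance at least $v(t)$, which is known for point processes as Yamada's condition (Yamada, 1961). Part 2 is the main contribution. Part 3 shows that the maximum over events reduces to a maximum over the $n$ points whenever $\rho_m(p)\ge1/m$.

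## 3. Antithetics with a Constant Variance Ratio

The estimator depends on the samples only through the counts $N_i=\#\{j:x_j=i\}$. Under i.i.d. sampling, the counts have covariance $mC(p)$. Our strategy is to shrink this matrix by a scalar.

**Definition 1.** *A number $s\ge0$ is realizable for $(p,m)$ if some random vector $N$ of nonnegative integers with sum $m$ satisfies*

$$\mathbb E[N]=mp,\qquad \operatorname{Cov}(N)=s\,C(p).$$

Given such an $N$, take $N_i$ copies of each point $i$ and list them in uniformly random order. The resulting distribution $q$ is exchangeable and has marginals $\mathbb E[N]/m=p$. Since $\hat\mu_f=f^TN/m$ and $\operatorname{Var}_p[f]=f^TC(p)f$,

$$r(q,f)=s/m\quad\text{for every non-constant } f. \tag{1}$$

We must therefore realize $s=mR_m(p)$. The construction depends on whether $s\ge1$.

### 3.1. Binary Counts

We begin with counts in $\{0,1\}$. Here the means determine the variances, so the diagonal of the covariance matrix is forced.

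**Theorem 2.** *Let $\pi\in[0,1]^d$ have integer sum $k$. Let $s\ge1$, and let $w\in[0,1/2]^d$ be a probability vector such that*

$$\pi_i(1-\pi_i)=s\,w_i(1-w_i)\qquad(1\le i\le d). \tag{2}$$

*Then there is a random $Y\in\{0,1\}^d$ with sum $k$, mean $\pi$ and covariance $sC(w)$.*

*Proof.* See Appendix B. □

Covariances of this form are familiar as approximations in survey sampling (Hájek, 1964; Deville & Tillé, 2005). Theorem 2 says that they occur exactly.

The theorem asserts that a matrix lies in the correlation polytope, whose membership problem is hard in general (Pitowsky, 1991). The case $s=1$ has an explicit solution, and a coordinate with $\pi_i\in\{0,1\}$ can be deleted. At every other point, we find directions in $\pi$ along which the second derivatives of the target moments sum to zero. The standard argument for the weak maximum principle then reduces the claim to the two boundary cases. Moving inclusion probabilities to a boundary while preserving their mean is the idea behind the splitting method of Deville & Tillé (1998). Here the second moments must be preserved as well.

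### 3.2. General Counts with $s\ge1$

To apply Theorem 2, we write each count $N_i$ as a sum of binary variables. We choose their means to add up to $mp_i$ and their weights in (2) to add up to $p_i$. This requires only one condition per point.

**Proposition 1.** *If $1\le s<m$ and $v(mp_i)\le s\,p_i(1-p_i)$ for every $i$, then $s$ is realizable.*

*Proof.* See Appendix C. □

### 3.3. General Counts with $s<1$

When $s<1$, the same conditions force $mp$ to be close to an integer vector. We start from that vector and move at most one sample. Choosing the probabilities of these moves is a flow problem, and its cut conditions are exactly the bounds given by events.

**Proposition 2.** *If $0\le s<1$ and $v(mp(A))\le s\,p(A)(1-p(A))$ for every $A\subseteq\mathcal X$, then $s$ is realizable.*

*Proof.* See Appendix D. □

## 4. Consequences and Examples

### 4.1. Closed Forms

For small batches, the least likely point determines the answer.

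**Corollary 1.** *If $m\le2$ or $m\,p_{\min}\le3/4$, then*

$$\min_q\max_f r(q,f)=\frac{1-m\,p_{\min}}{1-p_{\min}}.$$

*In particular, this holds for every $p$ when $m\le 3n/4$. The condition $m\,p_{\min}\le 3/4$ cannot be relaxed to any larger absolute constant.*

*Proof.* See Appendix E. □

**Uniform distributions.** For uniform $p$ and $b=m\bmod n$,

$$R_m(p)=\frac{b(n-b)}{m(n-1)}.$$

Indeed, the right side equals $\rho_m(p)$. If $b\ne0$, it is at least $1/m$ and part 3 of Theorem 1 applies. If $b=0$, every $mp(A)$ is an integer. Taking $m=2$ recovers the theorem of Ren et al. (2019).

**Infinite spaces.** The proof of part 1 is valid on any probability space, and $\psi_m(u)\to1$ as $u\to0$. If there are events of arbitrarily small positive probability, as for a Gaussian, the minimax ratio over square-integrable integrands is therefore $1$. It is attained by i.i.d. sampling.

### 4.2. Small Examples

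**Repeats can be necessary.** Let $m=2$ and $p=(\frac12,\frac14,\frac14)$. An antithetic sampler without repeats must return $\{1,2\}$ or $\{1,3\}$ with equal probability. For $f=(0,1,-1)$ its ratio is $1$, whereas $R_2(p)=2/3$.

**The least likely point need not decide.** Let $m=3$ and $p=(0.3,0.3,0.4)$. Then $\psi_3(0.3)=1/7$, while $R_3(p)=\psi_3(0.4)=2/9$. The construction of Proposition 2 gives the following optimal counts.

| $N$ | $(1,1,1)$ | $(0,1,2)$ | $(1,0,2)$ | $(2,0,1)$ | $(0,2,1)$ |
|---|---|---|---|---|---|
| probability | $3/4$ | $1/10$ | $1/10$ | $1/40$ | $1/40$ |

**Single points do not always suffice.** Let $m=4$ and $p=(\frac14+\eta,\frac14+\eta,\frac14-\eta,\frac14-\eta)$ with small $\eta>0$. Then $\rho_4(p)=\frac{16}3\eta+O(\eta^2)$, while the event $\{1,2\}$ gives $8\eta+O(\eta^2)$.

## 5. Conclusion

We determined how much variance reduction antithetic sampling can guarantee without knowledge of the integrand, for every distribution and every sample size. The only obstruction is that counts are integers, and an optimal sampler reduces the variance of all integrands by the same factor. When $R_m(p)<1/m$, such a sampler is obtained from one flow computation. In general it solves a finite linear feasibility problem over count vectors, but our proof does not give a polynomial-time sampler. Finding one is a natural direction for future work.

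## References

Bickel, P. J. and Lehmann, E. L. A minimax property of the sample mean in finite populations. *Annals of Statistics*, 9:1119–1122, 1981.

Chauvet, G. and Ruiz-Gazen, A. A comparison of pivotal sampling and unequal probability sampling with replacement. *Statistics & Probability Letters*, 121:1–5, 2017.

Deville, J.-C. and Tillé, Y. Unequal probability sampling without replacement through a splitting method. *Biometrika*, 85:89–101, 1998.

Deville, J.-C. and Tillé, Y. Variance approximation under balanced sampling. *Journal of Statistical Planning and Inference*, 128:569–591, 2005.

Frigessi, A., Hwang, C.-R., and Younes, L. Optimal spectral structure of reversible stochastic matrices, Monte Carlo methods and the simulation of Markov random fields. *Annals of Applied Probability*, 2:610–628, 1992.

Gabler, S. A comparison of Sampford's sampling procedure versus unequal probability sampling with replacement. *Biometrika*, 68:725–727, 1981.

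Gabler, S. On unequal probability sampling: sufficient conditions for the superiority of sampling without replacement. *Biometrika*, 71:171–175, 1984.

Gabler, S. *Minimax Solutions in Sampling from Finite Populations*. Springer, 1990.

Gale, D. A theorem on flows in networks. *Pacific Journal of Mathematics*, 7:1073–1082, 1957.

Hájek, J. Asymptotic theory of rejective sampling with varying probabilities from a finite population. *Annals of Mathematical Statistics*, 35:1491–1523, 1964.

Hammersley, J. M. and Morton, K. W. A new Monte Carlo technique: antithetic variates. *Mathematical Proceedings of the Cambridge Philosophical Society*, 52:449–475, 1956.

Pitowsky, I. Correlation polytopes: their geometry and complexity. *Mathematical Programming*, 50:395–414, 1991.

Qualité, L. A comparison of conditional Poisson sampling versus unequal probability sampling with replacement. *Journal of Statistical Planning and Inference*, 138:1428–1432, 2008.

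Ren, H., Zhao, S., and Ermon, S. Adaptive antithetic sampling for variance reduction. In *International Conference on Machine Learning*, PMLR 97, 2019.

Wang, Z. and Li, M. Protected unbiased sparsification: a sharp Loewner curve. *arXiv preprint arXiv:2611.15247*, 2026.

Yamada, M. Geometrical study of the pair distribution function in the many-body problem. *Progress of Theoretical Physics*, 25:579–594, 1961.

## Appendix

### A. Proof of Theorem 1

If $Z$ is integer-valued with mean $t$, then

$$\operatorname{Var}[Z]-v(t)=\mathbb E\big[(Z-\lfloor t\rfloor)(Z-\lfloor t\rfloor-1)\big]\ge0. \tag{3}$$

Under any antithetic $q$, the count $N(A)$ has mean $mp(A)$. Hence

$$r(q,\mathbf 1_A)=\frac{\operatorname{Var}[N(A)]}{m\,p(A)(1-p(A))}\ge\psi_m(p(A)),$$

which proves part 1.

For $m=1$ we have $\psi_1\equiv1$, and parts 2 and 3 are trivial. Let $m\ge2$. A binomial variable with parameters $m$ and $u\in(0,1)$ takes at least three values, so (3) is strict for it. Thus $\psi_m(u)<1$, and so $R_m(p)<1$.

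Put $s=mR_m(p)\in[0,m)$. By definition, $v(mp(A))\le s\,p(A)(1-p(A))$ for all $A$. So $s$ is realizable, by Proposition 1 if $s\ge1$ and by Proposition 2 otherwise. Equation (1) gives part 2.

The first inequality of part 3 is immediate. For the second, $s=\max\{m\rho_m(p),1\}$ satisfies the hypotheses of Proposition 1. By (1) and part 1, $R_m(p)\le s/m$. □

### B. Proof of Theorem 2

For $t\in[0,1]$ and $s\ge1$, let

$$\omega(t,s)=\tfrac12\Big(1-\sqrt{1-4t(1-t)/s}\Big). \tag{4}$$

This is the unique solution $\omega\in[0,1/2]$ of $s\,\omega(1-\omega)=t(1-t)$.

We use induction on $d$, for all $k$ at once. For $d=1$ the statement is vacuous. Fix $d\ge2$ and $k$, and let $\mathcal K$ be the set of triples $(\pi,w,s)$ satisfying the hypotheses. This set is closed. It is also bounded, because

$$\frac s2\le s\sum_iw_i(1-w_i)=\sum_i\pi_i(1-\pi_i)\le \frac d4.$$

On the compact set $\mathcal K$, define the target second-moment matrix

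$$M=\pi\pi^T+sC(w).$$

By (2) and $C(w)\mathbf 1=0$,

$$M_{ii}=\pi_i,\qquad M\mathbf 1=k\pi. \tag{5}$$

Let $\mathcal P$ be the convex hull of $\{yy^T:y\in\{0,1\}^d\}$. The conclusion of the theorem is equivalent to $M\in\mathcal P$. Indeed, a binary vector $Y$ with $\mathbb E[YY^T]=M$ has mean $\pi$ by (5), and hence covariance $sC(w)$. Its sum has mean $k$ and variance zero. The converse is immediate.

Call a triple *interior* if $s>1$ and $0<\pi_i<1$ for all $i$. Call it a *boundary* triple otherwise.

**Step 1: $M\in\mathcal P$ at boundary triples.** If some $\pi_i\in\{0,1\}$, then $w_i=0$. Delete this coordinate, apply the induction hypothesis, and set $Y_i=\pi_i$.

Otherwise $s=1$ and $w_i=\min\{\pi_i,1-\pi_i\}>0$ for all $i$. Let $I=\{i:\pi_i\le1/2\}$, and let $J$ be its complement. Then

$$k=|J|+w(I)-w(J)=|J|+2w(I)-1,$$

so $w(I)\in\{0,\frac12,1\}$.

- If $w(I)=1$, then $\pi=w$. Take $Y=e_i$ with probability $w_i$.
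- If $w(I)=0$, then $\pi=\mathbf 1-w$. Take $Y=\mathbf 1-e_i$ with probability $w_i$.
- If $w(I)=\frac12$, take $Y=\mathbf 1_J$ with probability $\frac12$. For $i\in I$ and $j\in J$, take $Y=\mathbf 1_J+e_i-e_j$ with probability $2w_iw_j$.

In the first two cases, $Y$ has mean $\pi$ and covariance $C(w)$.

In the third case, each $Y_i$ differs from $(\mathbf 1_J)_i$ with probability $w_i$, so the mean is $\pi$. Two distinct coordinates $i,i'$ in the same part never change together, so their covariance is $-w_iw_{i'}$. For $i\in I$ and $j\in J$, the covariance is $-2w_iw_j+w_iw_j=-w_iw_j$. The variances are correct by (2).

**Step 2: local coordinates at an interior triple.** Fix an interior triple. By (2), $0<w_i<1/2$ for all $i$. The function $\omega$ is smooth on $(0,1)\times(1,\infty)$, with $\partial_s\omega<0$ there. By the implicit function theorem, the equation $\sum_i\omega(\pi_i,s)=1$ defines $s$ locally as a smooth function of $\pi$. The same then holds for $w_i=\omega(\pi_i,s)$.

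Let $V=\{\xi\in\mathbb R^d:\mathbf 1^T\xi=0\}$. For each $\xi\in V$, the line $\pi+t\xi$ therefore lifts to a smooth curve in $\mathcal K$ for small $|t|$. Primes denote derivatives along this curve at $t=0$.

Put

$$\theta_i=\frac{1-2\pi_i}{\sqrt s\,(1-2w_i)},\qquad \delta_i=\frac{w_i(1-w_i)}{1-2w_i}>0 .$$

Equation (2) gives $s(1-2w_i)^2=s-1+(1-2\pi_i)^2$. Since $s>1$, it follows that $|\theta_i|<1$.

Differentiating (2) and dividing by $\sqrt s\,(1-2w_i)$ gives

$$\sqrt s\,w_i'=\theta_i\xi_i-\frac{s'}{\sqrt s}\,\delta_i .$$

The constraint $\sum_iw_i'=0$ determines $s'$, and we obtain

$$\sqrt s\,w'=G\xi,\qquad G=\Big(\mathrm{Id}-\frac{\delta\mathbf 1^T}{\mathbf 1^T\delta}\Big)\operatorname{diag}(\theta). \tag{6}$$

Equip $\mathbb R^d$ with the inner product $\langle y,z\rangle_\delta=\sum_iy_iz_i/\delta_i$. In this inner product $\delta$ is orthogonal to $V$, so the first factor of $G$ is the orthogonal projection onto $V$. The second factor has operator norm $\max_i|\theta_i|<1$. Thus $G$ maps into $V$, and its powers decay geometrically.

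**Step 3: directions whose second derivatives cancel.** At the same interior triple, define

$$S=\sum_{j\ge0}G^jC(w)(G^T)^j .$$

The series converges by Step 2. The matrix $S$ is positive semidefinite and nonzero, since $C(w)$ is. Because $C(w)\mathbf 1=0$ and $G^T\mathbf 1=0$, we also have $S\mathbf 1=0$. By the spectral theorem, $S=\sum_\ell\xi^{(\ell)}\xi^{(\ell)T}$ for finitely many vectors $\xi^{(\ell)}\in V$, not all zero. Moreover,

$$S-GSG^T=C(w). \tag{7}$$

Write $M''[\xi]$ for the second derivative of $M$ along the curve with direction $\xi$. We claim that

$$B:=\sum_\ell M''[\xi^{(\ell)}]=0. \tag{8}$$

Differentiate $M=\pi\pi^T+\operatorname{diag}(sw)-s\,ww^T$ twice and use (6). This gives

$$M''[\xi]=2\xi\xi^T-2G\xi\xi^TG^T+\operatorname{diag}\big((sw)''\big)-wa^T-aw^T,$$

where $a=\frac12s''w+2s'w'+sw''$. When we sum over $\xi=\xi^{(\ell)}$, the first two terms contribute $2\operatorname{diag}(w)-2ww^T$, by (7). Hence there is a vector $b$ such that

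$$B_{ij}=w_ib_j+b_iw_j\qquad(i\ne j).$$

By (5), the diagonal and the row sums of $M$ are affine in $t$ along each curve. So $B$ has zero diagonal and zero row sums. With $\beta=\sum_jb_j$, this says

$$0=\sum_{j\ne i}B_{ij}=w_i\beta+(1-2w_i)b_i\qquad\text{for all } i.$$

Dividing by $1-2w_i>0$ and summing over $i$ gives

$$\beta\Big(1+\sum_i\frac{w_i}{1-2w_i}\Big)=0.$$

Thus $\beta=0$, and then $b=0$. This proves (8).

**Step 4: the maximum principle.** Suppose that $M\notin\mathcal P$ at some triple. By separation, there are a linear functional $\Lambda$ on matrices and numbers $c\in\mathbb R$, $\gamma>0$ such that $\Lambda\le c$ on $\mathcal P$, while $\Lambda(M)=c+\gamma$ at that triple.

Choose $0<\varepsilon<\gamma/d$, and consider the continuous function

$$\Phi=\Lambda(M)+\varepsilon\|\pi\|_2^2$$

on $\mathcal K$. Its maximum is at least $c+\gamma$. By Step 1, $\Phi\le c+\varepsilon d<c+\gamma$ at boundary triples. The maximum is therefore attained at an interior triple, where $\Phi''[\xi]\le0$ for every $\xi\in V$. But (8), applied at this triple, gives

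$$\sum_\ell\Phi''[\xi^{(\ell)}]=\Lambda(B)+2\varepsilon\sum_\ell\|\xi^{(\ell)}\|_2^2>0 .$$

This contradiction shows that $M\in\mathcal P$ throughout $\mathcal K$. □

### C. Proof of Proposition 1

Let $g(t)=\omega(t,s)$, with $\omega$ as in (4). The function $g$ is continuous on $[0,1]$, vanishes at $0$ and $1$, and satisfies $g(t)/t\to1/s$ as $t\to0$. Since $s<m$, we can choose an integer $L>m$ such that

$$L\,g(mp_i/L)>p_i\qquad\text{for every } i.$$

Fix $i$. Consider the continuous function $y\mapsto\sum_{\ell=1}^Lg(y_\ell)$ on the convex set

$$\Big\{y\in[0,1]^L:\ \sum_\ell y_\ell=mp_i\Big\}.$$

At the constant vector, its value exceeds $p_i$. Now take the vector with $\lfloor mp_i\rfloor$ entries equal to $1$, one entry equal to $\{mp_i\}$, and all others zero. There its value is $u=g(\{mp_i\})\le1/2$, and

$$u(1-u)=v(mp_i)/s\le p_i(1-p_i).$$

Hence $u\le\min\{p_i,1-p_i\}\le p_i$. By the intermediate value theorem, there are $\pi_{i1},\dots,\pi_{iL}\in[0,1]$ such that, with $w_{i\ell}=g(\pi_{i\ell})$,

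$$\sum_\ell\pi_{i\ell}=mp_i,\qquad\sum_\ell w_{i\ell}=p_i .$$

The vectors $(\pi_{i\ell})$ and $(w_{i\ell})$ satisfy the hypotheses of Theorem 2 with $d=nL$ and $k=m$. Let $Y$ be the resulting binary vector, and put $N_i=\sum_\ell Y_{i\ell}$. Then $N$ has nonnegative integer entries, sum $m$ and mean $mp$. Summing the entries of $sC(w)$ over blocks gives $\operatorname{Cov}(N)=sC(p)$. □

### D. Proof of Proposition 2

We use the following form of the max-flow min-cut theorem (Gale, 1957). Let $c_{ij}=c_{ji}\ge0$ for $i\ne j$, and let $\sum_ih_i=0$. Suppose that $h(A)\le\sum_{i\in A,\,j\notin A}c_{ij}$ for every $A$. Then there are numbers $F_{ij}=-F_{ji}$ with $|F_{ij}|\le c_{ij}$ and $\sum_{j\ne i}F_{ij}=h_i$.

Let $z_i$ be an integer nearest to $mp_i$, and put $h_i=mp_i-z_i$. Then $|h_i|\le1/2$ and

$$|h_i|(1-|h_i|)=v(mp_i)\le s\,p_i(1-p_i)<p_i(1-p_i).$$

It follows that $|h_i|<p_i$. This has three consequences.

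- We have $z_i\ge1$, since $z_i=0$ would give $h_i=mp_i\ge p_i$.
- We have $\sum_i|h_i|<1$. As $\sum_ih_i$ is an integer, it is zero, and so $\sum_iz_i=m$.
- We have $h_i^2\le sp_i^2$. To see this, multiply $|h_i|(1-|h_i|)\le s\,p_i(1-p_i)$ by $|h_i|/(1-|h_i|)\le p_i/(1-p_i)$.

For $i\ne j$, put $c_{ij}=sp_ip_j-h_ih_j$. This is nonnegative by the third point. For any $A$ we have $|h(A)|<1$, so $v(mp(A))=|h(A)|-h(A)^2$. The hypothesis then gives

$$\sum_{i\in A,\,j\notin A}c_{ij}=s\,p(A)(1-p(A))+h(A)^2\ge|h(A)| .$$

Hence a flow $F$ as above exists.

For each ordered pair $i\ne j$, let $N=z+e_i-e_j$ with probability $(c_{ij}+F_{ij})/2\ge0$. These probabilities add up to

$$\sum_{i<j}c_{ij}=\tfrac12\Big(s-s\sum_ip_i^2+\sum_ih_i^2\Big)\le\frac s2<1 .$$

With the remaining probability, let $N=z$.

The vector $N$ has nonnegative integer entries and sum $m$. Its mean is $\mathbb E[N_i]=z_i+\sum_{j\ne i}F_{ij}=mp_i$. For $i\ne j$,

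$$\operatorname{Cov}(N_i,N_j)=\mathbb E[(N_i-z_i)(N_j-z_j)]-h_ih_j=-c_{ij}-h_ih_j=-sp_ip_j .$$

Both $\operatorname{Cov}(N)$ and $sC(p)$ have zero row sums, so their diagonals agree as well. □

### E. Proof of Corollary 1

Since $\psi_m(u)=\psi_m(1-u)$, only masses $u=p(A)\in[p_{\min},1/2]$ matter. For $u\le1/m$ we have $\psi_m(u)=(1-mu)/(1-u)$, which is nonincreasing. This settles the case $m\le2$.

Let $m\ge3$ and $mp_{\min}\le3/4$. Then $\psi_m(p_{\min})\ge\psi_m(3/(4m))=m/(4m-3)$. Writing $t=mu$, it remains to show that

$$(4m-3)\,v(t)\le t(m-t)\qquad(1\le t\le m/2).$$

If $t\le2$, then $v(t)=t(3-t)-2$. Since $t(3-t)\le9/4$, this gives $9v(t)\le t(3-t)$. Adding the inequality $4(m-3)v(t)\le(m-3)t$ proves the claim. If $t>2$, then $m>4$, and

$$t(m-t)\ge2(m-2)\ge m\ge(4m-3)v(t).$$

For sharpness, take $m=3$ and $p=(u,u,1-2u)$ with $1/4<u<1/3$. Then

$$\frac{\psi_3(2u)}{\psi_3(u)}=\frac{(6u-1)(1-u)}{3u(1-2u)}>1,$$

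because the numerator exceeds the denominator by $4u-1$. The closed form therefore fails, while $mp_{\min}=3u$ can be arbitrarily close to $3/4$. □
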